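# Counting and Sampling the Allocations of Maximum Nash Social Welfare in 2-Value Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 2-value instance, $n$ agents with additive valuations share $m\ge n$ distinguishable indivisible goods. Every agent values every good at $1$ or at $s$, for a fixed rational $s>1$. An NSW-allocation maximizes the product of the agents' values. Finding one is known to take polynomial time if $2s$ is an integer and to be NP-hard otherwise. We ask how many NSW-allocations there are, and whether one can be drawn uniformly at random.

For integral $s$, approximating their number is equivalent to approximately counting perfect matchings in bipartite graphs. For half-integral $s$, it is equivalent to approximately counting perfect matchings in general graphs. The matching algorithms of Jerrum, Sinclair and Vigoda and of a 2026 preprint by OpenAI then give a fully polynomial randomized approximation scheme and an almost uniform sampler in the respective cases. For every other rational $s$, neither exists unless NP = RP. The algorithms rest on an exact formula for the count in terms of weighted perfect matchings. The weights come from the zeros of the polynomials that enumerate the bundles of a given value.

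## 1 Introduction

We are given $n$ agents, $m\ge n$ goods, and values $v_i(g)\in\{1,s\}$, where $s=p/q>1$ is a fixed fraction in lowest terms. A good $g$ is *heavy for* $i$ if $v_i(g)=s$, and then $(i,g)$ is a *heavy edge*. A good that is heavy for nobody is *light*. An *allocation* $X=(X_1,\dots,X_n)$ hands every good to one agent, and agent $i$ obtains the value $v_i(X_i)=\sum_{g\in X_i}v_i(g)$. The multiset of these values is the *profile* of $X$, and their geometric mean is its *Nash Social Welfare* (NSW). An *NSW-allocation* is an allocation of maximum NSW. We do not require heavy goods to go to agents for whom they are heavy.

Akrami et al. [ACH+22] proved that an NSW-allocation can be found in polynomial time for $q\le2$ and that the task is NP-hard for $q\ge3$. Mehlhorn [Meh24] simplified the case $q=2$. These algorithms break ties arbitrarily, and the ties matter to the agents, because they decide who receives the less valuable bundles. A symmetric way to settle them is a uniform lottery over all NSW-allocations. Can this lottery be carried out, and can the number $Z$ of NSW-allocations be estimated?

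Mehlhorn's proof treats the light goods globally: once the heavy goods and suitable target values are fixed, the light goods can always be filled in. For counting, we must know in how many ways. Take $s=3/2$, two agents, four goods that are heavy for both, and six light goods. An allocation is optimal if and only if both bundles have value $6$, which is possible for eight assignments of the heavy goods. Two of them give all heavy goods to one agent and have one completion each. The other six have twenty completions each, so $Z=122$. Thus the heavy assignments must be counted with multinomial weights and under parity constraints. We show that perfect matchings reproduce these weights exactly.

An *FPRAS* estimates a number within a factor $1\pm\varepsilon$ with probability at least $3/4$. A *sampler* always outputs an NSW-allocation, with a distribution within total variation distance $\varepsilon$ of the uniform one. Both must run in time polynomial in the input size and $1/\varepsilon$. Two counting problems are *equivalent* if each has a polynomial-time approximation-preserving reduction to the other. We use the following known results.

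**Matching Theorem.** *There is an FPRAS for the number of perfect matchings of a bipartite graph* [JSV04]*, and there is one for arbitrary simple graphs* [OAI26]*.*

**Theorem 1.** *Fix $s=p/q>1$ in lowest terms.*

*(a) If $q=1$, approximating $Z$ is equivalent to approximately counting perfect matchings in bipartite graphs. There is an FPRAS for $Z$ and there is a sampler.*

*(b) If $q=2$, approximating $Z$ is equivalent to approximately counting perfect matchings in general graphs. By* [OAI26]*, there is an FPRAS for $Z$ and there is a sampler.*

*(c) If $q\ge3$, there is neither an FPRAS nor a sampler, unless* NP = RP*.*

*In all three cases, computing $Z$ exactly is* #P*-hard.*

The result of [OAI26] is a recent preprint; see also [LM26]. Only the last sentence of (b) depends on it. The algorithms also apply to leximin allocations (Corollary 1).

The proof for $q\le 2$ has three parts. We first describe all NSW-allocations by polynomially many types. We then locate the zeros of the polynomials $\sum_{sh+\ell=u}z^h/(h!\,\ell!)$, which lie on the negative axis for $q=1$ and on the imaginary axis for $q=2$. Finally, we turn the zeros into edge weights.

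**Related Work:** The closest work is [ACH+22, Meh24]. From it we take three ideas: balancing the heavy goods, confining the goods of value one to bundles whose values lie in an interval $[x,x+1]$, and accounting for these goods globally. Cousins, Viswanathan and Zick [CVZ23] treat submodular valuations and other welfare criteria for $q=1$. Vu et al. [VNER26] maximize the smallest value for $q=2$ by a weighted matching. All these algorithms find a single optimum, and we know of no earlier work on counting or uniformly sampling the optima. Every NSW-allocation of a 2-value instance is envy-free up to any good [ABF+21], so every output of our sampler is too.

Encoding degree constraints by matching gadgets goes back to Tutte [Tut54]; see [Cor88] for parity constraints and [McQ13] for weighted gadgets in approximate counting. The polynomial we attach to a gadget is the monomer-dimer polynomial of Heilmann and Lieb [HL72].

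## 2 The Algorithm

Sections 2 to 4 assume $q\in\{1,2\}$. The algorithm has three steps.

1. List all *types*. A type prescribes, among other things, a profile and the number of goods that are heavy for their owners.
2. For each type $\tau$, build a weighted graph $G_\tau$ and test whether it has a perfect matching. Among the types that pass, keep those whose profile has the largest NSW.
3. To estimate $Z$, estimate the total weight of the perfect matchings of each remaining graph. To sample, draw a type and a perfect matching, read off the heavy goods and the bundle values, and deal out the other goods at random.

We use only two properties of the NSW. On profiles with positive entries, it strictly increases when a value is raised. It also strictly increases under an *equalizing transfer*, which replaces values $u<w$ by $u+t$ and $w-t$ with $0<t<w-u$. The optimal NSW is positive because $m\ge n$.

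A *heavy assignment* $H$ is a set of heavy edges with at most one edge at each good. We write $h_i$ for the degree of agent $i$. A *split* consists of a heavy assignment and an arbitrary distribution of the uncovered goods, which we call *fillers*. If agent $i$ receives $\ell_i$ fillers, her value in the split is defined as
$$u_i=sh_i+\ell_i .$$
This is at most her true value, with equality for all agents if and only if no filler is heavy for its owner. Every allocation arises from exactly one split with equality. Hence *the splits that maximize $\prod_i u_i$ correspond bijectively to the NSW-allocations*. We call these splits optimal.

### 2.1 The Balanced Assignments of the Heavy Goods

For an integer $k\ge0$, let $\varphi(h)=\max(0,h-k)^2$. A heavy assignment is *$k$-balanced* if it minimizes $\sum_i\varphi(h_i)$ among the heavy assignments with the same number of edges. An *improving exchange* for $H$ is a heavy assignment in which the degree of one agent $i$ is lower by one, the degree of one agent $j$ is higher by one, and all other degrees are as in $H$, where
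$$h_i>k\quad\text{and}\quad h_j\le h_i-2. \tag{1}$$

**Lemma 1.** *Let $K$ be at most the number of goods that are heavy for somebody, and consider the heavy assignments with $K$ edges.*

*(a) An assignment is $k$-balanced if and only if it has no improving exchange.*

*(b) All $k$-balanced assignments have the same multiset of degrees larger than $k$.*

*(c) In polynomial time one can compute a $k$-balanced assignment, a set $E^*$ of heavy edges, a set $M^*$ of goods, and sets $I_i$ of integers with the following property. An assignment is $k$-balanced if and only if it is contained in $E^*$, covers $M^*$, and has $h_i\in I_i$ for all $i$. For each agent, either $k\ge1$ and $I_i=\{0,\dots,k\}$, or $I_i$ consists of one or two consecutive integers that are at least $k$.*

**Proof.** The assignments are the integral flows of value $K$ in the following network. An arc of capacity one leads from the source to each good. Uncapacitated arcs lead from goods to agents along the heavy edges, and from each agent to the sink. Flow $h$ on an arc into the sink costs $\psi(h)$ for a convex function $\psi$, and all other arcs are free. We use the two standard optimality conditions for convex cost flows [AMO93].

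First, a flow is optimal if and only if its residual network has no negative simple cycle. Such a cycle passes through the sink. It lowers the degree of one agent $i$, raises the degree of another agent $j$, and satisfies
$$\psi(h_j+1)-\psi(h_j)<\psi(h_i)-\psi(h_i-1).$$
For $\psi=\varphi$ this inequality is equivalent to (1), which proves (a). For $\psi(h)=\max(0,h-t)$ with an integer $t\ge k$, it implies (1). So a $k$-balanced assignment minimizes $\sum_i\max(0,h_i-t)$ for every $t\ge k$. These minima determine the multiset in (b).

Second, from one optimal flow for $\psi=\varphi$ we can compute node potentials such that a flow of value $K$ is optimal if and only if the flow on every arc minimizes the reduced cost of that arc. On an arc leaving the source, this forces the flow to be $0$, forces it to be $1$, or imposes nothing. On a heavy edge, it forces the flow to be $0$ or imposes nothing. These conditions are expressed by sets $E^*$ and $M^*$.

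On the arc from $i$ to the sink, the condition says that $h_i$ minimizes $\varphi(h)-\pi_ih$ over $h\in\mathbb N_0$, for some number $\pi_i$. If $\pi_i>0$, there are one or two minimizers, which are consecutive and at least $k$. If $\pi_i=0$, the minimizers are $0,\dots,k$. In both cases, let $I_i$ be the set of minimizers. If $\pi_i<0$, the only minimizer is $0$. We then delete the edges at $i$ from $E^*$ and put $I_i=\{0,\dots,k\}$. ∎

We fix the data in (c) once for each pair $(K,k)$. An agent is *flexible* if $k\ge1$ and $I_i=\{0,\dots,k\}$, and *rigid* otherwise. In a $k$-balanced assignment, a rigid agent of degree exactly $k$ is a *border agent*.

Only rigid agents can have degree above $k$, and they never have degree below $k$. By (b), the following numbers are therefore the same in all $k$-balanced assignments with $K$ edges: the number $b$ of border agents, the total degree of the rigid agents, and the total degree of the flexible agents.

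**Lemma 2.** *Consider any optimal split. Let $x$ be its smallest value and let $k=\lfloor (x+1)/s\rfloor$. Agents of degree above $k$ own no fillers, all other agents have values in $[x,x+1]$, and the heavy assignment is $k$-balanced.*

**Proof.** An agent of value above $x+1$ owns no filler, since passing it to an agent of value $x$ would be an equalizing transfer. The first two claims follow, because $h_i>k$ if and only if $sh_i>x+1$.

Suppose there is an improving exchange with agents $i$ and $j$. Then $u_i=sh_i>x+1$. Perform the exchange. It preserves the number of uncovered goods, so every agent can keep her number of fillers.

If $\ell_j<s$, move all fillers of $j$ to $i$. The net transfer from $i$ to $j$ is $s-\ell_j>0$, whereas $u_i-u_j\ge 2s-\ell_j$. The transfer is equalizing, a contradiction.

If $\ell_j\ge s$, then $u_j\le x+1<u_i$. Move $s-1/q$ fillers from $j$ to $i$; this number is an integer because $q\le2$. The net transfer is $1/q$. Since all values are multiples of $1/q$, it is equalizing unless $u_j=x+1$ and $u_i=x+1+1/q$. In that case the two agents swap values, and the new split is optimal with the same minimum. But now $j$ has value above $x+1$ and still owns a filler, again a contradiction. ∎

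### 2.2 Types and Skeletons

Let $K$ be as in Lemma 1, let $x\in[0,sm]$ be a multiple of $1/q$, and put $k=\lfloor(x+1)/s\rfloor$. Let $U=\{x,x+1\}$ if $q=1$, and $U=\{x,x+\frac12,x+1\}$ if $q=2$.

A *type* $\tau$ consists of $K$, $x$, and numbers $a_u,b_u\in\mathbb N_0$ for $u\in U$. Its *profile* contains $a_u+b_u$ copies of each $u\in U$ and one value $sh$ for each member $h$ of the multiset in Lemma 1(b). We require that

- $\sum_u a_u$ is the number of flexible agents, and $\sum_u b_u=b$;
- $a_x+b_x\ge1$, and $b_u=0$ unless $u-sk\in\mathbb N_0$;
- the entries of the profile sum to $sK+m-K$.

There are polynomially many types.

A split *has type* $\tau$ if its heavy assignment is $k$-balanced with $K$ edges, the agents of degree above $k$ own no fillers, and for each $u\in U$ exactly $a_u$ flexible agents and $b_u$ border agents have value $u$. Such a split has the profile of $\tau$, and its smallest value is $x$. Hence a split has at most one type. By Lemma 2, every optimal split has one.

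A *skeleton* of type $\tau$ is a $k$-balanced assignment with $K$ edges, together with a value $u_i\in U$ for each flexible agent, such that $u_i-sh_i\in\mathbb N_0$ and each $u\in U$ is used $a_u$ times. Its *weight* is
$$\prod_{i\text{ flexible}}\frac1{(u_i-sh_i)!}.$$
Every split of type $\tau$ extends exactly one skeleton. The next lemma is the counting version of the global accounting lemma of [Meh24].

**Lemma 3.** *The number of splits of type $\tau$ that extend a given skeleton equals its weight times*
$$C_\tau=\frac{(m-K)!\;b!}{\prod_{u:\,b_u>0} b_u!\,\big((u-sk)!\big)^{b_u}} .$$

**Proof.** The values of the border agents can be chosen in $b!/\prod_u b_u!$ ways. Each choice fixes the number $\ell_i\in\mathbb N_0$ of fillers for every agent. These numbers sum to $m-K$ by the last condition on a type. The fillers can then be distributed in $(m-K)!/\prod_i\ell_i!$ ways. ∎

## 3 Counting the Assignments of the Light Goods by Perfect Matchings

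It remains to sum the weights of the skeletons. For a multiple $u$ of $1/q$, define the *bundle polynomial*
$$P_u(z)=\sum_{\substack{h,\ell\in\mathbb N_0\\ sh+\ell=u}}\frac{z^h}{h!\,\ell!}.$$
We call $u$ *attainable* if the sum is non-empty; otherwise $P_u=0$. Multiplying each term by $u=sh+\ell$ gives
$$u\,P_u=s\,z\,P_{u-s}+P_{u-1}. \tag{2}$$

For integral $s$, these are Gould–Hopper polynomials [GH62] up to normalization, and the location of their zeros is classical. We include a proof because it is the model for the half-integral case.

**Lemma 4.** *Let $q=1$ and $u\in\mathbb N_0$. Then $P_u=c\prod_{j=1}^{\lfloor u/s\rfloor}(z+\rho_j)$ with $c>0$ and all $\rho_j>0$.*

**Proof.** Fix $z$ with positive imaginary part. Let $\Gamma$ be the set of non-zero complex numbers with argument in $[0,\arg z]$. It is closed under addition and under $\xi\mapsto z/\xi$. We show by induction on $u$ that $P_u(z)\ne0$ and that $P_u(z)/P_w(z)\in\Gamma$ for all integers $w$ with $\max(0,u-s)\le w\le u$.

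This is clear for $u=0$. For $u\ge1$ and $w<u$ in this range, (2) gives
$$u\,\frac{P_u}{P_w}=s\,\frac{zP_{u-s}}{P_w}+\frac{P_{u-1}}{P_w}.$$
The second summand lies in $\Gamma$ by induction. The first is zero if $u<s$, and otherwise lies in $\Gamma$ because $P_w/P_{u-s}$ does. So the sum lies in $\Gamma$. In particular $P_u(z)\neq0$, which also settles $w=u$.

Thus all zeros of $P_u$ are real. They are negative, because the coefficients are non-negative and $P_u(0)>0$. ∎

For $q=2$, the exponents that occur in $P_u$ are exactly the integers $h$ with
$$0\le h\le u/s\quad\text{and}\quad h\equiv 2u \pmod 2. \tag{3}$$

**Lemma 5.** *Let $q=2$ and let $u$ be attainable. Then*
$$P_u=c\,z^\sigma\prod_{j=1}^d(z^2+\rho_j)$$
*with $\sigma\in\{0,1\}$, $c>0$ and all $\rho_j>0$. Moreover, for each $w\in\{u-\frac12,u+\frac12\}$,*
$$\frac{P_w}{P_u}=c_\infty z+\frac{c_0}{z}+\sum_{j=1}^d\frac{c_jz}{z^2+\rho_j} \tag{4}$$
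*with non-negative coefficients depending on $w$, where $c_0=0$ if $\sigma=0$.*

**Proof.** The open right half-plane $\mathbb C_+$ is closed under addition and under taking reciprocals. Fix $z\in\mathbb C_+$. We show by induction over the attainable $u$ that $P_u(z)\ne0$ and that every attainable $w\in[u-s,u]$ satisfies
$$\frac{P_u}{P_w}\in\mathbb C_+\ \text{ if }u-w\notin\mathbb Z,\qquad \frac{P_u}{zP_w}\in\mathbb C_+\ \text{ if }u-w\in\mathbb Z. \tag{5}$$
For $u=0$ this says $1/z\in\mathbb C_+$. Let $u>0$. At least one of $u-s$ and $u-1$ is attainable. In the next two equations, we omit a summand whose numerator has an unattainable index. Let $w\in[u-s,u)$ be attainable.

If $u-w\notin\mathbb Z$, write
$$u\,\frac{P_u}{P_w}=s\,\frac{zP_{u-s}}{P_w}+\frac{P_{u-1}}{P_w}.$$
Here $w-(u-s)$ is an integer in $[0,s)$, and $(u-1)-w$ is a non-integer in $[-\frac12,s-1]$.

If $u-w\in\mathbb Z$, write
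$$u\,\frac{P_u}{zP_w}=s\,\frac{P_{u-s}}{P_w}+\frac{P_{u-1}}{zP_w}.$$
Here $w-(u-s)$ is a non-integer in $(0,s)$, and $(u-1)-w$ is an integer in $[0,s)$.

In both cases, each fraction on the right or its reciprocal is covered by the induction hypothesis. So the sum lies in $\mathbb C_+$. In particular $P_u(z)\ne0$, which also settles $w=u$ and completes the induction.

By (3), $P_u$ is even or odd. Having no zero in $\mathbb C_+$, it has all its zeros on the imaginary axis. Its lowest exponent is $0$ or $1$. This proves the factorization.

Now let $w=u\pm\frac12$. If $w$ is unattainable, take all coefficients in (4) to be zero. Otherwise $f=P_w/P_u$ is an odd real rational function, and it maps $\mathbb C_+$ into itself by (5). Expansion (4) is then Foster's reactance theorem [Fos24], whose proof is short. Near a pole $\zeta$ of order $r$ on the imaginary axis, $f(z)\sim A/(z-\zeta)^r$. As $\arg(z-\zeta)$ runs through $(-\pi/2,\pi/2)$, the argument of this expression runs through an interval of length $r\pi$. Hence $r=1$ and $A>0$. The same reasoning applies to a pole at infinity. Combining conjugate poles in the partial fraction expansion gives (4), and there is no constant term because $f$ is odd. ∎

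We now translate the two lemmas into graphs. A *gadget* is a graph with positive edge weights in which every vertex carries a *label*. A label is a linear form, possibly zero, with non-negative coefficients in the variables $z,\alpha,\beta,\gamma$. The *polynomial* of the gadget is
$$\sum_{\mu}\ \mathrm{wt}(\mu)\prod_{y\text{ not covered by }\mu}\mathrm{label}(y),$$
where $\mu$ runs over all matchings of the gadget and $\mathrm{wt}(\mu)$ is the product of the edge weights. Taking a disjoint union multiplies the polynomials. A constant factor $c>0$ is realized by an isolated edge of weight $c$ whose ends have label $0$.

Let a gadget, called the *core*, have polynomial $F$, and let $F_y$ be its polynomial after deleting the vertex $y$. An *$\alpha$-port* with weights $c_y\ge0$ consists of two new vertices $o$ and $o'$, with labels $\alpha$ and $0$, an edge $oo'$ of weight $1$, and an edge $o'y$ of weight $c_y$ whenever $c_y>0$. A matching contributes only if it covers $o'$. So attaching the port yields the polynomial $F+\alpha\sum_y c_yF_y$. If we also attach a $\beta$-port with weights $c'_y$ to the core, we obtain
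$$F+\alpha\sum_y c_yF_y+\beta\sum_y c'_yF_y+\alpha\beta\sum_{y\ne y'}c_yc'_{y'}F_{yy'}, \tag{6}$$
where $F_{yy'}$ refers to the deletion of both vertices.

**Lemma 6.** *Fix a type. Each agent $i$ has a gadget with $O(m)$ vertices whose polynomial $F^{(i)}$ is as follows.*

*(a) If $i$ is rigid and $r_i=\max I_i$, then $F^{(i)}=\sum_{h\in I_i}z^h\gamma^{r_i-h}/h!$.*

*(b) If $i$ is flexible and $q=1$, then $F^{(i)}=\gamma^{k+1}P_{x+1}(z/\gamma)+\alpha\,\gamma^kP_x(z/\gamma)$.*

*(c) If $i$ is flexible and $q=2$, then $F^{(i)}=P_{x+1/2}(z)+\alpha P_x(z)+\beta P_{x+1}(z)+\alpha\beta\,Q(z)$, where every exponent that occurs in $Q$ also occurs in $P_{x+1/2}$.*

**Proof.** (a) The polynomial is $z^{r_i}/r_i!$ or $z^{r_i-1}(z+r_i\gamma)/r_i!$. Use a constant factor and one isolated vertex for each linear factor.

(b) By Lemma 4,
$$A:=\gamma^kP_{x+1}(z/\gamma)=c\prod_{j=1}^k(z+\rho_j\gamma).$$
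The core consists of the factor $c$, isolated vertices $y_j$ with labels $z+\rho_j\gamma$, and an isolated vertex $y_0$ with label $\gamma$. Its polynomial is $\gamma A$. Attach an $\alpha$-port with weight $s\rho_j$ at $y_j$ and weight $x+1-sk\ge0$ at $y_0$. The coefficient of $\alpha$ is
$$s\gamma\,\frac{\partial A}{\partial\gamma}+(x+1-sk)A .$$
This operation multiplies the term of $A$ containing $z^h\gamma^{k-h}$ by $x+1-sh$. The result is therefore $\gamma^kP_x(z/\gamma)$.

(c) Since $i$ is flexible, $k\ge1$ and hence $x+\frac12\ge s-\frac12$. So $u=x+\frac12$ is an integer or at least $s$, and in either case it is attainable. Apply Lemma 5 to $u$. The core consists of the factor $c$ and the following components:

- for $1\le j\le d$, an edge $y_jy_j'$ of weight $\rho_j$, both ends having label $z$;
- if $\sigma=1$, an isolated vertex $y_0$ with label $z$;
- an edge $y_\infty y'_\infty$ of weight $1$, whose ends have labels $0$ and $z$, respectively.

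These components have polynomials $z^2+\rho_j$, $z$ and $1$, so the core has polynomial $P_u$. Deleting $y_j$, $y_0$ or $y_\infty$ multiplies it by $z/(z^2+\rho_j)$, $1/z$ or $z$, respectively.

Attach an $\alpha$-port whose weights at these vertices are the coefficients in (4) for $w=x$. Attach a $\beta$-port with the coefficients for $w=x+1$. Then (6) has the stated form. Each single deletion flips the parity of the exponents. It lowers the degree by one, except that deleting $y_\infty$ raises it by one. Deleting two distinct vertices thus preserves the parity and does not raise the degree. The claim about $Q$ follows from (3). ∎

We can now define $G_\tau$. It has one vertex for each good, one gadget for each agent, and four *pools* of further vertices.

- The filler pool has $m-K$ vertices.
- The $\alpha$-pool has $a_x$ vertices.
- The $\beta$-pool has $a_{x+1}$ vertices if $q=2$, and is empty if $q=1$.
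- The $\gamma$-pool has $\sum_{i\text{ rigid}}(r_i-h_i)$ vertices. If $q=1$, it has $\sum_{i\text{ flexible}}(k+1-h_i)-a_x$ additional vertices.

In the last item, the $h_i$ are the degrees in any $k$-balanced assignment with $K$ edges. We saw in Section 2.1 that the sums do not depend on the choice.

Every vertex of the filler pool is joined with weight $1$ to all goods outside $M^*$. Let $y$ be a vertex in the gadget of agent $i$. If its label has coefficient $\omega>0$ at $z$, we join $y$ with weight $\omega$ to all goods $g$ with $(i,g)\in E^*$. If its label has coefficient $\omega>0$ at $\alpha$, $\beta$ or $\gamma$, we join $y$ with weight $\omega$ to all vertices of the corresponding pool.

For $q=1$ the graph is bipartite. Apart from the isolated edges, one side consists of the goods, the $\alpha$- and $\gamma$-pools, and the port vertices $o'$.

A perfect matching of $G_\tau$ defines a heavy assignment: agent $i$ receives the goods that are matched into her gadget. It also defines a value $u_i$ for each flexible agent.

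- For $q=1$, let $u_i=x$ if her gadget is matched to the $\alpha$-pool, and $u_i=x+1$ otherwise.
- For $q=2$, let $u_i=x$ if her gadget is matched to the $\alpha$-pool but not to the $\beta$-pool. Let $u_i=x+1$ in the reverse case, and $u_i=x+\frac12$ if it is matched to both or to neither.

The matching is *proper* if no gadget is matched to both the $\alpha$- and the $\beta$-pool. Let $D_\tau$ be the product of the factorials of the four pool sizes.

**Lemma 7.** *Every perfect matching of $G_\tau$ defines a $k$-balanced assignment with $K$ edges, and $u_i-sh_i\in\mathbb N_0$ for all flexible agents. A proper perfect matching defines a skeleton of type $\tau$. The proper perfect matchings that define a given skeleton have total weight $D_\tau$ times the weight of that skeleton.*

**Proof.** Fix an agent $i$, a set of $h$ goods adjacent to $i$ in $E^*$, and sets of $d_\alpha,d_\beta,d_\gamma$ vertices in the three corresponding pools. Consider the matchings that cover exactly these vertices and the gadget of $i$. Each consists of a matching inside the gadget and a bijection from the uncovered gadget vertices to the chosen outside vertices. Their total weight is therefore
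$$h!\,d_\alpha!\,d_\beta!\,d_\gamma!\cdot[z^h\alpha^{d_\alpha}\beta^{d_\beta}\gamma^{d_\gamma}]\,F^{(i)}, \tag{7}$$
where the brackets denote the coefficient.

Thus a perfect matching selects a monomial of each $F^{(i)}$. By Lemma 6, we have $h_i\in I_i$ for all agents and $u_i-sh_i\in\mathbb N_0$ for the flexible ones. The filler pool takes exactly $m-K$ goods, none of them in $M^*$. So the assignment has $K$ edges, and it is $k$-balanced by Lemma 1(c). Each gadget takes at most one vertex from the $\alpha$-pool and at most one from the $\beta$-pool. In a proper matching, each value $u\in U$ therefore occurs $a_u$ times.

Conversely, a skeleton determines one monomial of each $F^{(i)}$ that is not divisible by $\alpha\beta$. The exponents of $\alpha$, $\beta$ and $\gamma$ in these monomials sum to the respective pool sizes. Multiply (7) over all agents and sum over the ways of dividing the three pools among the gadgets. The multinomial coefficients turn the factors $d_\alpha!\,d_\beta!\,d_\gamma!$ into the factorials of the pool sizes. The filler pool contributes $(m-K)!$. What remains for agent $i$ is $h_i!$ times the coefficient of her monomial. This is $1$ for a rigid agent and $1/(u_i-sh_i)!$ for a flexible one. ∎

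Call a type *feasible* if $G_\tau$ has a perfect matching. Call it *best* if it is feasible and its profile has the largest NSW among the feasible types. Let $W(G_\tau)$ be the total weight of the perfect matchings of $G_\tau$. Improper matchings do not correspond to skeletons, but optimality rules them out.

**Theorem 2.** *Let $q\le2$. A split is optimal if and only if it has a best type. For a best type $\tau$, every perfect matching of $G_\tau$ is proper. Consequently,*
$$Z=\sum_{\tau\text{ best}}\frac{C_\tau}{D_\tau}\,W(G_\tau).$$

**Proof.** An optimal split has a type, and this type is feasible by Lemma 7. So the NSW of a best type $\tau$ is at least the optimal NSW.

Take a perfect matching of $G_\tau$, and let $t$ be the number of gadgets matched to both the $\alpha$- and the $\beta$-pool. The matching gives a $k$-balanced assignment and values for the flexible agents. Give the border agents values according to the numbers $b_u$, and give each agent of degree above $k$ the value $sh_i$.

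The resulting profile arises from that of $\tau$ by replacing $t$ pairs $(x,x+1)$ by $(x+\frac12,x+\frac12)$. Its sum is still $sK+m-K$, and $u_i-sh_i\in\mathbb N_0$ for every agent. So the $m-K$ fillers can be distributed to realize it by a split. Each replacement is an equalizing transfer, and no split exceeds the optimal NSW. Hence $t=0$, and the NSW of $\tau$ equals the optimal NSW.

This proves the first two claims. The formula follows from Lemmas 3 and 7, since a split has at most one type. ∎

## 4 The Algorithmics of Counting and Sampling

The weights of $G_\tau$ are algebraic numbers, whereas the Matching Theorem concerns unweighted graphs. The next lemma bridges this gap by standard means.

**Lemma 8.** *The underlying graph of $G_\tau$ can be constructed in polynomial time. Given an FPRAS for counting perfect matchings, there is an FPRAS for $W(G_\tau)$. For feasible $\tau$, one can then also draw a perfect matching with probability proportional to its weight, up to total variation distance $\varepsilon$, in time polynomial in $m$ and $1/\varepsilon$. For $q=1$, an FPRAS for bipartite graphs suffices.*

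**Proof.** The bundle polynomials in Lemma 6 have degree $O(m)$ and rational coefficients of polynomial length. The numbers $-\rho_j$ are their real roots, in the variable $z$ for $q=1$ and in $z^2$ for $q=2$.

For (4), write $P_w/(zP_u)=A(z^2)/B(z^2)$ with coprime rational polynomials $A$ and $B$. The coefficients $c_0$ and $c_\infty$ are rational. The remaining non-zero coefficients are the residues $A(-\rho)/B'(-\rho)$ at the non-zero roots $-\rho$ of $B$. If several $\rho_j$ coincide, we give the residue to one of them. Root isolation and sign determination [BPR06] thus decide in polynomial time which weights vanish. They also approximate the others with relative error $\eta$ in time polynomial in $m$ and $\log(1/\eta)$.

If $G_\tau$ has $N$ vertices, choose $\eta=\varepsilon/N$. Rounding then changes the weight of each perfect matching by a factor $1\pm O(\varepsilon)$. All perfect matchings have the same size, so we may scale the rounded weights to integers of polynomial length.

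To remove an edge of integer weight $\omega$, take an acyclic digraph of size $O(1+\log\omega)$, without parallel arcs, that has exactly $\omega$ paths from its source to its sink. Split each inner vertex into an in-copy and an out-copy joined by an edge. Turn each arc into an edge from the out-copy of its tail to the in-copy of its head, and identify the source and the sink with the ends of the removed edge. The new vertices can be perfectly matched among themselves in one way, together with both ends in $\omega$ ways, and together with just one end in no way. The replacement preserves bipartiteness.

Now apply the FPRAS. Perfect matchings are self-reducible, also within the class of bipartite graphs, so an FPRAS yields an almost uniform generator [JVV86]. Map its output back to $G_\tau$ and rescale $\varepsilon$. ∎

**Lemma 9.** *For $q=2$, an FPRAS for perfect matchings in general graphs yields an FPRAS for $Z$ and a sampler. For $q=1$, an FPRAS for bipartite graphs suffices.*

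**Proof.** List the types and find the best ones with Edmonds' algorithm [Edm65]. Estimate each $W(G_\tau)$ by Lemma 8, taking medians of repeated runs so that all estimates are accurate simultaneously with high probability. Theorem 2 then gives the estimate of $Z$.

To sample, choose a best type with probability proportional to $C_\tau W(G_\tau)/D_\tau$. Draw a perfect matching of $G_\tau$ according to its weight and read off its skeleton. Assign the values of the border agents uniformly at random, subject to the numbers $b_u$. Then distribute the fillers uniformly at random in the required numbers.

With exact probabilities, the result is a uniformly random optimal split, by Lemmas 3 and 7 and Theorem 2. Using estimates changes the distribution by $O(\varepsilon)$. If a subroutine fails to give an output, use a fixed perfect matching of a best type. In this way the result is always an NSW-allocation. ∎

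The first two steps of the algorithm are deterministic. They reprove the polynomial-time result of [ACH+22] for $q\le2$, including the case in which heavy goods go to agents who value them at one.

Since we used only two properties of the NSW, other criteria are covered as well.

**Corollary 1.** *Let $q\le2$, and rank profiles by a total preorder that can be evaluated in polynomial time. Suppose that raising a value and making an equalizing transfer are strict improvements for every profile that is at least as good as $(1,\dots,1)$. Then Theorem 2 and Lemma 9 hold for the allocations that are optimal in this order. In particular, the Matching Theorem gives an FPRAS and a sampler for the leximin allocations.*

**Proof.** Some allocation gives every agent value at least one, so an optimal profile is at least as good as $(1,\dots,1)$. The objective enters only in the bijection between optimal splits and optimal allocations, in Lemma 2, and in Theorem 2. In each place, the two properties are applied to profiles that are at least as good as an optimal one. ∎

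## 5 The Converse Reductions and the Remaining Ratios

For any $s>1$, take a bipartite graph that has a perfect matching as the graph of heavy edges, so that $m=n$. The NSW-allocations are exactly its perfect matchings. Hence computing $Z$ is #P-hard [Val79], and approximately counting bipartite perfect matchings reduces to approximating $Z$. Graphs without a perfect matching are recognized beforehand.

For $q\ge2$ we use the reduction from hypergraph matching that underlies the known hardness results [ACH+22, VNER26], and we replicate its agents. Let $(V,\mathcal E)$ be a $q$-uniform hypergraph. We may assume that it has no isolated vertex and that $|V|=q\nu$ for a positive integer $\nu$.

The instance $J_R$ has $R$ agents for each hyperedge, so $n=R|\mathcal E|$. Each vertex is a good, and it is heavy exactly for the agents of the hyperedges containing it. In addition there are $L=p(n-\nu)$ light goods. Put
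$$\bar Z_R=Z(J_R)\cdot\frac{(p!)^{n-\nu}}{L!}.$$

**Lemma 10.** *If the hypergraph has $N>0$ perfect matchings, then the NSW-allocations of $J_R$ are those that give every agent value $p$, and $\bar Z_R=NR^\nu$. If $N=0$, no allocation gives every agent value $p$.*

**Proof.** The total value is at most $sq\nu+L=pn$, with equality only if every vertex good is heavy for its owner. So the NSW is at most $p$, with equality exactly if every bundle has value $p$.

The equation $sh+\ell=p$ forces $(h,\ell)=(q,0)$ or $(0,p)$. An allocation of NSW $p$ therefore amounts to a perfect matching, one of $R$ agents for each of its $\nu$ hyperedges, and a division of the light goods into bundles of size $p$ for the other $n-\nu$ agents. ∎

For $q=2$ and $R=1$, this reduces approximately counting perfect matchings in general graphs to approximating $Z$. For $q\ge3$, the existence of a perfect matching is NP-complete (see [Kar72] for $q=3$; larger $q$ follow by padding), and a sampler would decide it with one-sided error.

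Excluding an FPRAS needs a further argument, because $Z$ is positive also when the hypergraph has no perfect matching. We tell the two cases apart by the growth of $\bar Z_R$.

**Lemma 11.** *Let $T=(p+2)|V|$ and $R>T$. If the hypergraph has no perfect matching, then $\bar Z_{2R}\ge2^{\nu+1}\bar Z_R$.*

**Proof.** Call an agent *plain* if her bundle consists of exactly $p$ light goods, and *exceptional* otherwise. We first show that an NSW-allocation has at most $T$ exceptional agents, whatever the replication factor.

The smallest value is at most $p$. Hence nobody owns more than $p+1$ light goods, as otherwise moving one would be an equalizing transfer. Let $f\le|V|$ agents own vertex goods, and let them own $\Lambda\le(p+1)f$ light goods together. The bundle sizes of the other agents differ pairwise by at most one, so their non-zero deviations from $p$ all have the same sign. These deviations sum to $p(f-\nu)-\Lambda$, which has absolute value at most $(p+1)|V|$. So at most $f+(p+1)|V|\le T$ agents are exceptional.

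The *pattern* of an allocation lists, for each hyperedge $e$, the bundles of its $t_e$ exceptional agents in the order of their indices. A bundle is recorded by its set of vertex goods and its number of light goods. Let $t=\sum_e t_e$. In a pattern, the vertex sets partition $V$, and the numbers $\ell_1,\dots,\ell_t$ of light goods sum to $p(t-\nu)$. These conditions do not involve $R$. For $R>T$, each pattern with $t\le T$ is realized by exactly
$$\frac{L!}{(p!)^{n-\nu}}\cdot\kappa\cdot\prod_e\binom R{t_e}$$
allocations, where $\kappa=(p!)^{t-\nu}/\prod_j\ell_j!$ does not depend on $R$. The product of the values is $p^n$ times a number that depends only on the pattern. Hence the same patterns are optimal for all $R>T$, and
$$\bar Z_R=\sum_{\text{optimal patterns}}\kappa\prod_e\binom R{t_e}.$$

In an optimal pattern, every vertex good is heavy for its owner. Otherwise, since $R>T$, some plain agent finds this good heavy. Swapping it for one of her light goods raises her value and changes no other value.

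Since $p(t-\nu)\ge0$, we have $t\ge\nu$. If $t=\nu$, the hyperedges of the $\nu$ exceptional agents cover all $q\nu$ vertices and thus form a perfect matching. So $t\ge\nu+1$ in every optimal pattern. The claim now follows from $\binom{2R}{a}\ge2^a\binom Ra$. ∎

**Proof of Theorem 1.** Lemma 9 and the reductions of this section give the equivalences in (a) and (b). The Matching Theorem then gives the algorithms. We showed #P-hardness at the start of this section, and the claim about samplers in (c) after Lemma 10.

Finally, let $q\ge3$ and $R=T+1$. By Lemmas 10 and 11, the ratio $\bar Z_{2R}/\bar Z_R$ equals $2^\nu$ if the hypergraph has a perfect matching, and it is at least $2^{\nu+1}$ otherwise. Estimates of $Z(J_R)$ and $Z(J_{2R})$ with relative error $1/10$ distinguish these cases, since $(11/9)^2<2$. An FPRAS would therefore give NP ⊆ BPP, and hence NP = RP. ∎
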